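# The Asymptotic Error and Edge Profile of CGNE-Iterations Preconditioned in Hilbert Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioning in Hilbert scales is meant to speed up CGNE. We ask how it changes the reconstruction selected by the discrepancy principle. We assume that the spectral distribution of the exact data obeys a power law at the origin, and that the noise lies below the resolution of the method, as random noise on a fine grid does. The iteration then acts asymptotically as a Bessel filter. For problems that are diagonal in the Hilbert scale, with matching decay of the singular values, we obtain the exact asymptotic error. It decreases strictly with the strength of the preconditioner, except at the strongest admissible choice, where a noise term appears. For one-dimensional problems satisfying local scaling conditions, we determine the limiting shape of a reconstructed jump. It always overshoots, and preconditioning strictly increases its slope as long as that slope is finite.

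## 1 Introduction

We consider a linear ill-posed equation

$$Tx=y \tag{1}$$

with a bounded operator $T:\mathcal X\to\mathcal Y$ between real Hilbert spaces. Its solution $x^\dagger$ is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. The conjugate gradient method for the normal equations (CGNE) achieves this at the optimal order [6, 7, 12] if it is stopped by the discrepancy principle

$$\|y^\delta-Tx^\delta_{k_*}\|\le\tau\delta<\|y^\delta-Tx_k^\delta\|,\qquad 0\le k<k_*, \tag{2}$$

with a fixed $\tau>1$.

Suppose that $T$ is smoothing of order $a$ in the Hilbert scale generated by an operator $L$. Building on [4], Egger [3] preconditioned CGNE by $L^{-2s}$ with $-a/2\le s\le0$. Under a source condition of order $u$, the resulting method (HSCGNE) has the error $O(\delta^{u/(a+u)})$.

This rate does not depend on $s$, but the reconstructions in [3] do. In the first example there, the choice $s=-a/2$ increases the error by 21 to 31 percent, and yet the jumps of the solution are reported to come out considerably better. In the second example the same choice decreases the error by 4 to 8 percent. We therefore ask: *what does the preconditioner do to the reconstruction, and does it really sharpen edges?*

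An answer requires exact asymptotics for a nonlinear method at a data dependent stopping index. We derive them when the exact data have a power law spectral distribution and the noise is concentrated on unresolved scales (Assumption 2). Worst-case noise is not covered. The results are as follows.

- The residual polynomial at the stopping index converges, after rescaling, to a Bessel function of order $(a+u)/(a+s)$. This determines the reconstruction up to $o(\delta^{u/(a+u)})$. The operators $T^*T$ and $L$ need not commute (Theorem 1).
- For diagonal problems whose singular values are asymptotic to those of $L^{-a}$, the error has an explicit asymptotic constant. It decreases strictly as $s$ decreases in $(-a/2,0]$. At $s=-a/2$, and only there, propagated noise adds to it (Theorem 2).
- Under local scaling conditions in one dimension, a jump is reconstructed as an explicit profile that depends only on $a$ and $s$ (Theorem 3). Its slope increases strictly as $s$ decreases while $a+s>1/2$, and is infinite otherwise (Theorem 4).

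In the first two examples of [3], with random noise on a fine grid, the choice $s=-a/2$ makes the limiting edge about 45 percent steeper. It increases the limiting error precisely when $\tau$ is below a threshold of about $1.28$.

Bessel filters are known for linear methods. They are the limits of Brakhage's $\nu$-methods [2] by the Mehler–Heine formula [13], and they describe the vanishing viscosity flow [1]. For CGNE, explicitly known orthogonal polynomials have been used to analyze special spectral measures and to show that convergence exponents are sharp [8, 14]. Hucker and Reiß [9] analyze early stopping under random noise. We know of no earlier asymptotic error constant or edge profile for CGNE with the rule (2), even for $s=0$.

The closest work to our first theorem concerns hard edge limits of orthogonal polynomials. For a fixed measure, Bessel asymptotics were proved by Lubinsky [11] under regularity assumptions, and by Eichinger, Lukić and Woracek [5] under a purely local condition. The latter use a continuity theorem for chains of de Branges spaces, which has a precursor for Krein strings in [10]. Our Lemma 3 is a result of this kind. We give a direct proof suited to measures that depend on $\delta$ and develop an atom at the origin.

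Section 2 collects the facts on HSCGNE and Bessel functions that we need. Section 3 contains the asymptotic analysis. In Section 4 we verify the assumptions for two examples of [3] and compare our formulas with the errors reported there.

## 2 On CGNE in Hilbert scales and its residual polynomials

Throughout, $C$ is a generic constant, and $f\sim g$ means $f/g\to1$.

### 2.1 The preconditioned iteration

Let $L$ be a densely defined, selfadjoint, strictly positive operator in $\mathcal X$. It generates the spaces $\mathcal X_r$ with norms $\|x\|_r=\|L^rx\|$. We use the hypothesis of [3].

**Assumption 1** *There are $a,\overline m>0$ with $\|Tx\|\le\overline m\|x\|_{-a}$, and the extension of $T$ to $\mathcal X_{-a}$ is injective. Moreover, $-a/2\le s\le0$.*

Put

$$c=a+s,\qquad \gamma=a/c\in[1,2],\qquad B=TL^{-s},\qquad G=L^{-2s}T^*,\qquad A=BB^*=TG .$$

Stronger preconditioning means larger $\gamma$. We write $F_\lambda$ for the spectral projector of $A$ belonging to $[0,\lambda]$.

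By [3, Proposition 1], one has $\|\xi\|_{\theta c}\le\overline m^{\,\theta}\|(B^*B)^{-\theta/2}\xi\|$ for $0\le\theta\le1$ and $\xi\in\mathcal R((B^*B)^{\theta/2})$. With $\theta=\gamma-1$ and $\xi=B^*v$, this gives the first of the estimates

$$\|Gv\|\le C\|A^{1-\gamma/2}v\|,\qquad\quad \|x\|\le C\|A^{-\gamma/2}Tx\|\quad\text{if }Tx\in\mathcal R(A^{\gamma/2}). \tag{3}$$

For the second, note that $GA^{-1}(I-F_\epsilon)Tx$ converges as $\epsilon\to0$ by the first. The limit is $x$, since $T$ is injective.

With $x_0^\delta=0$ and $v_1=d_0=y^\delta$, the HSCGNE algorithm of [3] can be written as

$$\begin{gathered}x^\delta_k=x^\delta_{k-1}+\alpha_kGv_k,\qquad d_k=d_{k-1}-\alpha_kAv_k,\qquad v_{k+1}=d_k+\beta_kv_k,\\ \alpha_k=\frac{\langle Ad_{k-1},d_{k-1}\rangle}{\|Av_k\|^2},\qquad \beta_k=\frac{\langle Ad_k,d_k\rangle}{\langle Ad_{k-1},d_{k-1}\rangle}.\end{gathered} \tag{4}$$

For $s=0$ this is CGNE. We recall some standard facts [6, Chapter 7]. The index $k_*$ is finite, and

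$$x_k^\delta=Gg_k(A)y^\delta,\qquad d_k=y^\delta-Tx_k^\delta=r_k(A)y^\delta,\qquad r_k(\lambda)=1-\lambda g_k(\lambda).$$

Let $\mu([0,\lambda])=\|F_\lambda y^\delta\|^2$. The *residual polynomial* $r_k$ of $\mu$ minimizes $\int r^2d\mu$ among the polynomials of degree at most $k$ with $r(0)=1$. The $r_k$ are orthogonal with respect to $\lambda\,d\mu$. Their zeros $\theta_{1,k}<\dots<\theta_{k,k}$ are positive and satisfy $\theta_{j,k}<\theta_{j,k-1}<\theta_{j+1,k}$.

These statements apply to any finite measure $\mu$ with compact support in $[0,\infty)$, up to the index at which (4) terminates. We set

$$\rho_k^2=\int r_k^2\,d\mu,\qquad \Delta_k=\rho_{k-1}^2-\rho_k^2,\qquad \frac1{w_k}=\int\lambda r_k^2\,d\mu,\qquad \omega_k=|r_k'(0)|=\sum_j\frac1{\theta_{j,k}} .$$

The next lemma is classical. Estimate (6) is a form of Nemirovskii's inequality [12].

**Lemma 1** *Let $\theta$ be a zero of $r_k$. Then*

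$$\int r_k^2\,\frac{\lambda}{\lambda-\theta}\,d\mu=0, \tag{5}$$

$$\rho_k^2\le\int e^{-\omega_k\lambda}\,d\mu, \tag{6}$$

$$r_k=r_{k-1}-\lambda\Delta_k\sum_{i<k}w_ir_i,\qquad \omega_k=\omega_{k-1}+\Delta_k\sum_{i<k}w_i. \tag{7}$$

PROOF. Identity (5) expresses the orthogonality of $r_k$ to $r_k/(\lambda-\theta)$. For $\theta=\theta_{1,k}$ it gives

$$\rho_k^2=\int\frac{r_k^2}{1-\lambda/\theta}\,d\mu\le\int_{[0,\theta]}r_k\,d\mu\le\int e^{-\omega_k\lambda}\,d\mu .$$

Finally, (4) yields $w_{k-1}v_k=\sum_{i<k}w_id_i$. Since $d_k\perp Av_k$, we also have $\alpha_k=\Delta_kw_{k-1}$. This proves (7). □

### 2.2 The Bessel filter

For $\nu>0$ let $\Gamma_\nu=\Gamma(\nu+1)$ and

$$\Lambda_\nu(\lambda)=\Gamma_\nu\,\lambda^{-\nu/2}J_\nu(2\sqrt\lambda).$$

This is the only entire solution of

$$\lambda\Lambda''+(\nu+1)\Lambda'+\Lambda=0,\qquad\Lambda(0)=1. \tag{8}$$

We use the following facts from [15]. One has $\Lambda_\nu'=-\Lambda_{\nu+1}/(\nu+1)$. For $\lambda\ge0$,

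$$|\Lambda_\nu(\lambda)|\le1,\qquad|\Lambda_\nu(\lambda)|\le C(1+\lambda)^{-\nu/2-1/4}. \tag{9}$$

There are infinitely many zeros, all positive and simple, and the quotient of consecutive zeros tends to one. The integrals of Weber and Schafheitlin [15, §§13.24, 13.41] read

$$\int_0^\infty\Lambda_\nu\,\lambda^{q-1}d\lambda=\frac{\Gamma_\nu\,\Gamma(q)}{\Gamma(\nu+1-q)},\qquad0<q<\frac\nu2+\frac14, \tag{10}$$

$$\int_0^\infty\Lambda_\nu^2\,\lambda^{-q}\,d(\lambda^\nu)=\Gamma_\nu^2\,\frac{\nu\,\Gamma(2q+1)\Gamma(\nu-q)}{\Gamma(q+1)^2\,\Gamma(\nu+q+1)},\qquad0\le q<\nu. \tag{11}$$

For $q=0$ the last integral equals $\Gamma_\nu^2$.

## 3 Asymptotic analysis of the Hilbert scale CGNE algorithm

### 3.1 The limiting filter

For $u>0$ we put

$$m=1+u/a,\qquad \nu=m\gamma=\frac{a+u}{a+s}.$$

**Assumption 2**

(S) *There are $u,\kappa>0$ such that $\|F_\lambda y\|^2\sim\kappa\lambda^\nu$ as $\lambda\to0$.*

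(N) *The data are $y^\delta=y+\delta e_\delta$ with $\|e_\delta\|\le1$. As $\delta\to0$, one has $\|e_\delta\|\to\eta\in[0,1]$ and $\|(I-F_{\epsilon\delta^{2/\nu}})e_\delta\|\to0$ for every $\epsilon>0$.*

**Remark 1** Condition (S) says that $x^\dagger$ has exactly the smoothness $u$. The source condition of [3] then holds for every smaller exponent and fails for $u$. The spectrum may be discrete or continuous.

Condition (N) includes exact data. It also describes random noise on a fine grid. If $e_\delta$ is uniformly distributed on the unit sphere of a subspace of dimension $N_\delta$, then

$$\mathbb E\|(I-F_\lambda)e_\delta\|^2\le\operatorname{rank}(I-F_\lambda)/N_\delta .$$

Hence (N) holds in probability, with $\eta=1$, if $B$ is compact and $N_\delta$ grows fast enough. By passing to almost surely convergent subsequences, the conclusions below then hold in probability.

The trivial bound $|r_k(z)|\le e^{\omega_k|z|}$ would allow limits of exponential type. The first step is to exclude them.

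**Lemma 2** *Assume that $\mu([0,\lambda])\le M(1+\lambda)^\nu$ for all $\lambda\ge0$, that $\omega_k\le M$, and that $\int_{[0,1/(2M)]}\lambda\,d\mu\ge M_1>0$. Then*

$$\log|r_k(z)|\le C(1+|z|)^p\quad\text{for }z\in\mathbb C,\qquad p=\frac{\nu+1}{\nu+2}<1,$$

*where $C$ depends only on $M$, $M_1$ and $\nu$.*

PROOF. Let $S=\sum_{i<k}w_i$. By (7), the $\omega_i$ increase. Hence $r_i(\lambda)\ge1-\omega_i\lambda\ge1/2$ on $[0,1/(2M)]$ for $i\le k$. Orthogonality gives

$$S=\int\Big(\sum_{i<k}w_ir_i\Big)^2\lambda\,d\mu\ge\frac{S^2M_1}4,$$

so that $S\le4/M_1$.

Since $|r_k(z)|\le r_k(-|z|)$, it suffices to estimate $r_k(-x)$ for $x\ge1$. Put $U_j=r_j(-x)$ and $V_j=\sum_{i\le j}w_iU_i$. By (7),

$$U_j=U_{j-1}+x\Delta_jV_{j-1},\qquad V_j=V_{j-1}+w_jU_j .$$

In particular, the $U_j$ increase.

Let $\epsilon=x^{-1/(\nu+2)}$, so that $\epsilon x=x^p$. If $\omega_k\le\epsilon$, then $U_k\le e^{\epsilon x}$ and we are done. Otherwise let $l$ be the first index with $\omega_l>\epsilon$. From (6) and (7),

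$$\rho_l^2\le C\epsilon^{-\nu},\qquad U_l\le\big(1+x(\omega_l-\omega_{l-1})\big)U_{l-1}\le(1+Mx)e^{\epsilon x}.$$

For every $R>0$ the recursion implies

$$U_j+RV_{j-1}\le\Big(1+\frac{x\Delta_j}R\Big)(U_{j-1}+RV_{j-1}),\qquad U_j+RV_j\le(1+Rw_j)(U_j+RV_{j-1}).$$

We start from $V_{l-1}\le U_l\sum_{i<l}w_i$ and multiply these inequalities. This gives

$$U_k\le U_l\exp(RS+x\rho_l^2/R).$$

Since $x\epsilon^{-\nu}=x^{2p}$, the choice $R=x^p$ completes the proof. □

We identify the limit by adapting Laguerre's classical derivation of differential equations for orthogonal polynomials from their Cauchy transforms.

**Lemma 3** *Let $\mu_n$ be finite measures with compact support in $[0,\infty)$ such that*

$$\mu_n([0,\lambda])\le M(1+\lambda)^\nu,\qquad\mu_n([0,\lambda])\to m_0+\lambda^\nu\qquad\text{for all }\lambda>0 .$$

*Let $r^{(n)}$ be a residual polynomial of $\mu_n$, of any degree. Assume that $(r^{(n)})'(0)$ and $\int(r^{(n)})^2d\mu_n$ are bounded. Then there is $b>0$ such that, along a subsequence, $r^{(n)}(z)\to\Lambda_\nu(bz)$ locally uniformly in $\mathbb C$ and*

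$$\int(r^{(n)})^2d\mu_n\to m_0+\Gamma_\nu^2\,b^{-\nu}.$$

PROOF. *Step 1: compactness.* Lemma 2 applies for large $n$ with uniform constants. Along a subsequence, the integrals converge and $r^{(n)}\to r$ locally uniformly, where $r(0)=1$ and $\log|r(z)|\le C(1+|z|)^p$. By the theorems of Hurwitz and Hadamard,

$$r(z)=\prod_j(1-z/\theta_j),\qquad\theta_j>0 .$$

Let $m_\infty=\lim_{R\to\infty}\lim_n\int_{(R,\infty)}(r^{(n)})^2d\mu_n\ge0$ be the mass that escapes to infinity. With $f(\lambda)=\nu\lambda^\nu r(\lambda)^2$ we have

$$\lim_n\int(r^{(n)})^2d\mu_n=m_0+\int_0^\infty f\,\frac{d\lambda}\lambda+m_\infty. \tag{12}$$

The integral on the right is finite. Thus $r$ is not a polynomial, and it has infinitely many zeros.

Every zero $\theta$ of $r$ is a limit of zeros $\theta^{(n)}$ of $r^{(n)}$. Since $\lambda/(\lambda-\theta^{(n)})=1+O(1/R)$ for $\lambda>R$, passing to the limit in (5) gives

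$$m_\infty+\int_0^\infty\frac{f(\lambda)}{\lambda-\theta}\,d\lambda=0. \tag{13}$$

The zeros of $r$ are simple. Otherwise two distinct zeros of $r^{(n)}$ would tend to $\theta$. The divided difference of their identities (5) would then give $\int f/(\lambda-\theta)^2d\lambda=0$, which is impossible.

*Step 2: a constant function.* For $z\notin[0,\infty)$ define

$$\Phi(z)=m_\infty+\int_0^\infty\frac{f(\lambda)}{\lambda-z}\,d\lambda,\qquad Q(z)=\nu+2z\frac{r'(z)}{r(z)},\qquad W=z\Phi'-Q\Phi .$$

As $f$ is analytic near $(0,\infty)$, the function $\Phi$ has analytic continuations $\Phi_\pm$ across $(0,\infty)$ from above and below, and $\Phi_+-\Phi_-=2\pi if$. Since $\lambda f'=Qf$, the function $W$ has no jump. By (13), $\Phi_\pm$ vanish at the zeros of $r$, which cancels the poles of $Q$. Hence $W$ is holomorphic in $\mathbb C\setminus\{0\}$.

Write $\phi=\arg z$. For $\lambda>0$ one has $|\lambda-z|\ge\max(\lambda,|z|)\,|\sin\phi|$. Therefore $|\Phi|\le C/|\sin\phi|$ and $|z\Phi'|\le C/\sin^2\phi$. Likewise,

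$$\sum_j\frac{|z|}{|z-\theta_j|}\le\frac2{|\sin\phi|}\sum_j\frac{|z|}{|z|+\theta_j}\le\frac{2\log r(-|z|)}{|\sin\phi|}\le\frac{C(1+|z|)^p}{|\sin\phi|}. \tag{14}$$

It follows that $|W(z)|\le C(1+|z|)^p/\sin^2\phi$.

We average the subharmonic function $\log|W|$ over the disc with center $z$ and radius $|z|/2$. The mean of $-\log|\sin\phi|$ over such a disc is bounded by an absolute constant. So $|W(z)|\le C(1+|z|)^p$ for all $z\ne0$. The singularity at $0$ is removable, and since $p<1$, the function $W$ is constant.

For $x>0$ we have $\Phi'(-x)>0$, $\Phi(-x)>m_\infty$, and $Q(-x)=\nu+2\sum_jx/(x+\theta_j)$. Thus

$$W=W(-x)<-Q(-x)\,m_\infty\le0 .$$

Since $Q(-x)\to\infty$ as $x\to\infty$, we conclude that $m_\infty=0$ and $W\neq0$.

*Step 3: the differential equation.* At a zero $\theta$ of $r$,

$$Q(z)=\frac{2\theta}{z-\theta}+\nu+2+\theta\frac{r''(\theta)}{r'(\theta)}+O(z-\theta).$$

Inserting the Taylor series of $\Phi_+$, we obtain

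$$W(z)=-\theta\Phi_+'(\theta)-\Phi_+'(\theta)\Big(\nu+1+\theta\frac{r''(\theta)}{r'(\theta)}\Big)(z-\theta)+O\big((z-\theta)^2\big).$$

As $W$ is a nonzero constant, the expression in large parentheses vanishes. Hence

$$\frac{zr''+(\nu+1)r'}r=z\Big(\frac{r'}r\Big)'+z\Big(\frac{r'}r\Big)^2+(\nu+1)\frac{r'}r$$

is entire. By (14), it is bounded by $C|z|^p/\sin^2\phi$ for $|z|\ge1$. As in Step 2, it is a constant $-b$, and $b=-(\nu+1)r'(0)>0$. Now (8) shows that $r(z)=\Lambda_\nu(bz)$. The last assertion follows from (11) and (12). □

To state the first main result, we define $\delta_*$ and $t=t(\delta)$ by

$$\delta_*^2=(\tau^2-\eta^2)\delta^2=\kappa\,\Gamma_\nu^2\,t^\nu, \tag{15}$$

and put

$$g(\lambda)=\frac{1-\Lambda_\nu(\lambda/t)}\lambda,\qquad \bar x_\delta=Gg(A)y,\qquad \tilde x_\delta=\begin{cases}0,&s>-a/2,\\[1mm] \dfrac{\delta\,Ge_\delta}{(\nu+1)t},&s=-a/2.\end{cases}$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let (4) be stopped by (2). As $\delta\to0$, one has $r_{k_*}(tz)\to\Lambda_\nu(z)$ locally uniformly, $\|y^\delta-Tx^\delta_{k_*}\|\sim\tau\delta$, and*

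$$\|x_{k_*}^\delta-\bar x_\delta-\tilde x_\delta\|=o\big(\delta^{\frac u{a+u}}\big). \tag{16}$$

PROOF. We work with the rescaled measures

$$\mu_\delta([0,\lambda])=\|F_{\lambda t}y^\delta\|^2/(\kappa t^\nu).$$

In this proof $r_k$, $\rho_k$ and $\omega_k$ refer to $\mu_\delta$, and $k=k_*$. For small $\delta$ we have $k\ge1$, and (S) gives $\mu_\delta([0,\lambda])\le M(1+\lambda)^\nu$. For every $\epsilon>0$,

$$|\langle F_{\lambda t}y,e_\delta\rangle|\le\|F_{\epsilon t}y\|+\|F_{\lambda t}y\|\,\|(I-F_{\epsilon t})e_\delta\| .$$

The left-hand side is therefore $o(\delta)$. Consequently

$$\mu_\delta([0,\lambda])\to m_0+\lambda^\nu,\qquad m_0=\frac{\eta^2\,\Gamma_\nu^2}{\tau^2-\eta^2},$$

and (2) becomes

$$\rho_k^2\le m_0+\Gamma_\nu^2<\rho_{k-1}^2. \tag{17}$$

We first bound $\omega_k$, following the usual argument [6, 7]. For fixed $\omega>0$,

$$\int e^{-\omega\lambda}d\mu_\delta\to m_0+\Gamma_\nu\,\omega^{-\nu}.$$

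We fix $\omega$ so large that $\omega^{-\nu}<\Gamma_\nu$. Then (6) and (17) imply $\omega_{k-1}\le\omega$ for small $\delta$.

Let $\theta=\theta_{1,k}$ and $\hat r=r_k/(1-\lambda/\theta)$. By interlacing, $\omega_k\le\omega+1/\theta$ and $0\le\hat r\le1$ on $[0,1/\omega]$. Choose $0<\lambda_0\le1/\omega$ with $\lambda_0^\nu<\Gamma_\nu^2/2$. The polynomial $\hat r$ has degree $k-1$, so $\int\hat r^2d\mu_\delta\ge\rho_{k-1}^2$. Hence, for small $\delta$,

$$\int_{(\lambda_0,\infty)}\hat r^2d\mu_\delta\ge\Gamma_\nu^2/2 .$$

By (5), $\int\hat r^2\lambda(\lambda-\theta)\,d\mu_\delta=0$. If $\theta\le\lambda_0/2$, comparison of the positive and negative parts gives

$$\lambda_0^2\,\Gamma_\nu^2/4\le\theta^2(m_0+\Gamma_\nu^2).$$

Thus $\theta$ is bounded away from zero, and $\omega_k$ is bounded.

Take any sequence $\delta\to0$. By Lemma 3, $r_k\to\Lambda_\nu(b\,\cdot)$ along a subsequence. Then $\theta_{1,k-1}<\theta_{2,k}$ is bounded. So $\omega_{k-1}$ is bounded away from zero, and $\rho_{k-1}$ is bounded by (6). Lemma 3 now gives $r_{k-1}\to\Lambda_\nu(b'\,\cdot)$ along a further subsequence.

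If $\zeta_1<\zeta_2<\dots$ are the zeros of $\Lambda_\nu$, interlacing yields $\zeta_j/b\le\zeta_j/b'\le\zeta_{j+1}/b$ for all $j$. Letting $j\to\infty$ shows that $b=b'$. Both outer terms in (17) therefore tend to $m_0+\Gamma_\nu^2b^{-\nu}$, which forces $b=1$. This proves the first two assertions.

Since $\rho_k^2\to m_0+\int\Lambda_\nu^2\,d(\lambda^\nu)$, we have

$$\lim_{R\to\infty}\limsup_{\delta\to0}\int_{(R,\infty)}r_k^2\,d\mu_\delta=0 .$$

The same holds with $\Lambda_\nu$ in place of $r_k$, by (9). Moreover, $(r_k-\Lambda_\nu)/\lambda\to0$ locally uniformly. With (3) we obtain

$$\|x_k^\delta-Gg(A)y^\delta\|^2\le Ct^{\nu-\gamma}\int\lambda^{2-\gamma}\Big(\frac{r_k-\Lambda_\nu}\lambda\Big)^2d\mu_\delta=o(t^{\nu-\gamma}).$$

Both $t^{\nu-\gamma}$ and $\delta^2t^{-\gamma}$ are constant multiples of $\delta^{2u/(a+u)}$.

It remains to treat $\delta Gg(A)e_\delta$. The function $\chi(\lambda)=\lambda^{-\gamma/2}(1-\Lambda_\nu(\lambda))$ is bounded and continuous on $[0,\infty)$. By (N), $\|\chi(A/t)e_\delta-\chi(0)e_\delta\|\to0$. If $\gamma<2$, then $\chi(0)=0$, and (3) gives $\|Gg(A)e_\delta\|=o(t^{-\gamma/2})$. If $\gamma=2$, then $g(A)=\chi(A/t)/t$ and $\chi(0)=1/(\nu+1)$. This proves (16). □

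**Remark 2** The order $\nu$ is not an input of the algorithm; the iteration adapts it to the data. The distribution of the spectrum away from the origin affects the number of iterations, but not the limiting filter.

### 3.2 The error constant

For $m>1$ and $\gamma\in[1,2]$ define

$$K(\gamma,m)=\frac m{m-1}\;\frac{\Gamma(m\gamma+1)^{2/m}\,\Gamma(2\gamma+1)\,\Gamma((m-1)\gamma+1)}{\Gamma(\gamma+1)^2\,\Gamma((m+1)\gamma+1)}. \tag{18}$$

By (11), with $\nu=m\gamma$,

$$\int_0^\infty\Lambda_\nu^2\,d(\lambda^{\nu-\gamma})=\frac{m-1}m\,\Gamma_\nu^{2-2/m}\,K(\gamma,m). \tag{19}$$

**Lemma 4** *For every $m>1$, the function $K(\cdot,m)$ is strictly decreasing.*

PROOF. Let $\Psi(x)=\frac d{dx}\log\Gamma(1+x)$. Then $\partial_\gamma\log K$ equals

$$D(m)=2\Psi(m\gamma)+2\Psi(2\gamma)-2\Psi(\gamma)+(m-1)\Psi(x_-)-(m+1)\Psi(x_+),$$

where $x_\pm=(m\pm1)\gamma$. We have $D(1)=0$ and

$$D'(m)=\Big[2\gamma\Psi'(m\gamma)-\int_{x_-}^{x_+}\Psi'(x)\,dx\Big]+\Big[x_-\Psi'(x_-)-x_+\Psi'(x_+)\Big].$$

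Recall that $\Psi'(x)=\int_0^\infty e^{-xv}\frac v{e^v-1}\,dv$. This function is strictly convex, so the first bracket is negative. Furthermore,

$$x\Psi'(x)=\int_0^\infty e^{-v}\frac{v/x}{e^{v/x}-1}\,dv$$

increases with $x>0$, so the second bracket is negative too. Hence $D(m)<0$ for $m>1$. □

**Theorem 2** *Let $(\phi_n)$ and $(\psi_n)$ be orthonormal bases of $\mathcal X$ and $\mathcal Y$ such that*

$$L\phi_n=l_n\phi_n,\qquad T\phi_n=\sigma_n\psi_n,\qquad\sigma_n>0,\qquad l_n\to\infty,\qquad\sigma_nl_n^a\to1 .$$

*Assume that $\sum_{l_n\ge R}\langle x^\dagger,\phi_n\rangle^2\sim C_0R^{-2u}$ as $R\to\infty$, with $C_0,u>0$. Then (S) holds for every $s\in[-a/2,0]$ with $\kappa=C_0u/(a+u)$. If (N) holds, then*

$$\|x_{k_*}^\delta-x^\dagger\|^2\sim M_s\,\kappa^{\frac a{a+u}}\,\delta_*^{\frac{2u}{a+u}}, \tag{20}$$

*where $M_s=K(\gamma,m)$ for $s>-a/2$, and*

$$M_{-a/2}=K(2,m)+\frac{\eta^2}{\tau^2-\eta^2}\,\frac{\Gamma(2m+1)^{2/m}}{(2m+1)^2}. \tag{21}$$

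*In particular, $M_{s_1}<M_{s_2}$ whenever $-a/2<s_1<s_2\le0$. If $\eta>0$, there is $\tau_0>\eta$ such that $M_{-a/2}>M_0$ exactly for $\tau<\tau_0$.*

PROOF. Assumption 1 clearly holds. The eigenvalues of $A$ are $\lambda_n=\sigma_n^2l_n^{-2s}\sim l_n^{-2c}$. Hence

$$Z(\lambda):=\sum_{\lambda_n\le\lambda}\langle x^\dagger,\phi_n\rangle^2\sim C_0\lambda^{\nu-\gamma}.$$

Since $\sigma_n^2\sim\lambda_n^\gamma$, we get $\|F_\lambda y\|^2\sim\int_0^\lambda v^\gamma dZ(v)\sim\kappa\lambda^\nu$, which is (S).

By (9), (19) and the bound $Z(\lambda)\le C\lambda^{\nu-\gamma}$,

$$\|x^\dagger-\bar x_\delta\|^2=\int\Lambda_\nu(\lambda/t)^2\,dZ(\lambda)\sim\kappa\,t^{\nu-\gamma}\,\Gamma_\nu^{2-2/m}K(\gamma,m).$$

Inserting (15) and using Theorem 1 gives (20) for $s>-a/2$.

For $s=-a/2$ we have $G\psi_n=\sigma_nl_n^a\phi_n$, so (N) implies $\|Ge_\delta\|\to\eta$. The modes with $\lambda_n>\epsilon t$ carry a vanishing part of $Ge_\delta$. The other modes carry a fraction $O(\epsilon^{\nu-\gamma})$ of $\|x^\dagger-\bar x_\delta\|^2$. Thus the inner product of $x^\dagger-\bar x_\delta$ and $\tilde x_\delta$ is $o(t^{\nu-\gamma})$. Adding $\|\tilde x_\delta\|^2$ and using (15) gives (21).

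The comparisons follow from Lemma 4 and from the monotonicity of (21) in $\tau$. □

**Remark 3** In Theorem 2, condition (N) does not depend on $s$. It says that the noise is concentrated on the modes with $l_n\gg\delta^{-1/(a+u)}$. The theorem thus compares different preconditioners on the same data and with the same $\tau$. For $\eta>0$ the constant $M_s$ is discontinuous at $s=-a/2$, where $G$ ceases to be smoothing. No uniformity in $s$ is claimed.

### 3.3 The shape of a reconstructed jump

Now let $\mathcal X=\mathcal Y=L_2(\Omega)$, where $\Omega$ is an open interval, and let $x^\dagger$ have a jump of height $J\ne0$ at $z_0\in\Omega$. A jump corresponds to $u=1/2$, so we put

$$\alpha=2a+1,\qquad m=\frac\alpha{2a},\qquad\nu=\frac\alpha{2c}.$$

We denote the Heaviside function by $H$. For $f\in L_2(\mathbb R)$, let $D_hf$ be the restriction of $h^{-1/2}f((\cdot-z_0)/h)$ to $\Omega$. We fix an integer $N\ge a$, and let $\mathcal T$ consist of the functions in $C_c^\infty(\mathbb R)$ whose moments of orders $0,\dots,N$ vanish.

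The next assumption says that, under magnification at $z_0$, the operators $T$ and $A$ look like convolutions, and that the jump is the strongest singularity of $x^\dagger$.

**Assumption 3** *The range of $T$ is dense. Let $T_0$ be a Fourier multiplier whose symbol is positively homogeneous with modulus $\sigma_0|\xi|^{-a}$, $\sigma_0>0$, and let $A_0$ have the symbol $\sigma_0^2|\xi|^{-2c}$. There is $q>\nu/2$ such that, for all $f\in\mathcal T$ and $h\to0$,*

(L1) $\|h^{-a}TD_hf-D_hT_0f\|\to0$,

(L2) $\|h^{2c}A^{-1}D_hf-D_hA_0^{-1}f\|\to0$,

(L3) $\|A^{-q}TD_hf\|=O(h^{a-2cq})$.

*Moreover, if $x_J$ has compact support in $\Omega$ and differs from $JH(\cdot-z_0)$ by a $C^\infty$ function, then*

(L4) $\|F_\lambda T(x^\dagger-x_J)\|^2=o(\lambda^\nu)$ *as $\lambda\to0$.*

Define the *edge profile*

$$P_s(v)=\frac12+\frac1\pi\int_0^\infty\big(1-\varphi_s(\xi)\big)\frac{\sin\xi v}\xi\,d\xi,\qquad\varphi_s(\xi)=\Lambda_\nu\big(\Gamma_\nu^{2/\nu}|\xi|^{-2c}\big). \tag{22}$$

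The integral converges absolutely, and $P_s$ is continuous. The difference $E_s=H-P_s$ has the Fourier transform $\varphi_s(\xi)/(i\xi)$, and it lies in $L_2(\mathbb R)$ by (9).

**Theorem 3** *Let Assumptions 1 and 3 hold. Then (S) holds with $u=1/2$ and $\kappa=J^2\sigma_0^{2-2\nu}/(\pi\alpha)$. If (N) holds, then*

$$x_{k_*}^\delta=x^\dagger+J\,(P_s-H)\Big(\frac{\cdot-z_0}\ell\Big)+\tilde x_\delta+o(\ell^{1/2})\quad\text{in }L_2(\Omega),\qquad\ell=\Big(\frac{\pi\alpha\,\delta_*^2}{J^2\sigma_0^2}\Big)^{1/\alpha}. \tag{23}$$

Thus the step $H$ is replaced by $P_s$, on a length scale $\ell$ that does not depend on $s$.

PROOF. Write $A_h=h^{-2c}A$. For $f\in\mathcal T$ and $f_1=(I+A_0^{-1})f$, condition (L2) gives

$$(I+A_h^{-1})^{-1}D_hf_1-D_h(I+A_0^{-1})^{-1}f_1\to0 .$$

Both $\mathcal T$ and $(I+A_0^{-1})\mathcal T$ are dense in $L_2(\mathbb R)$. Indeed, each is translation invariant and contains a function whose Fourier transform is nonzero almost everywhere. So the last relation holds for all $f_1\in L_2(\mathbb R)$. By the Weierstrass theorem,

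$$\chi(A_h)D_hf_1-D_h\chi(A_0)f_1\to0\qquad\text{for all }\chi\in C([0,\infty]).$$

Together with (L1), this shows that

$$\chi(A_h)h^{-a}TD_hf-D_h\chi(A_0)T_0f\to0,\qquad f\in\mathcal T. \tag{24}$$

Relation (24) extends to continuous $\chi$ on $(0,\infty)$ with $|\chi(\lambda)|\le C\lambda^{-\gamma/2}$. To see this, replace $\chi(\lambda)$ by $\chi(\max(\lambda,\epsilon))$. The change is at most $C\epsilon^{q-\gamma/2}\lambda^{-q}$, and (L3) applies.

Next we decompose the jump into test functions. Choose $\varrho\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,N+1$. Then $f(v)=v\varrho(v)$ belongs to $\mathcal T$. For small $h_0>0$, the function

$$x_J=J\,(H-H*\varrho)\Big(\frac{\cdot-z_0}{h_0}\Big)=Jh^{1/2}\int_0^{h_0/h}\theta^{1/2}D_{h\theta}f\,\frac{d\theta}\theta \tag{25}$$

is admissible in (L4). The second equality follows by differentiating $(H*\varrho)(v/\theta)$ with respect to $\theta$.

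Suppose that $\chi$ is continuous on $(0,\infty)$ with $|\chi(\lambda)|\le C\lambda^{-\gamma/2}(1+\lambda)^{-\nu/2}$. Interpolation between (L1) and (L3) gives $\|A^{-q'}TD_hf\|\le Ch^{a-2cq'}$ for $0\le q'\le q$ and $h\le h_0$. We use this with $q'=\gamma/2$ and with $q'=\min(q,(\gamma+\nu)/2)>\nu/2$. For some $\epsilon>0$ we obtain

$$\|\chi(A_h)h^{-a}TD_{h\theta}f\|\le C\min(1,\theta^{-1/2-\epsilon}),\qquad\theta\le h_0/h .$$

By dominated convergence, we may therefore apply (24) to the dilates of $f$ under the integral in (25). The remainder $x^\dagger-x_J$ satisfies $\|\chi(A_h)T(x^\dagger-x_J)\|=o(h^{a+1/2})$, by (L4) and a summation over dyadic spectral intervals. Since $\int_0^\infty\hat f(\theta\xi)\,d\theta=1/(i\xi)$, we arrive at

$$h^{-a-1/2}\chi(A_h)y-J\,D_h\,\chi(A_0)T_0H\to0. \tag{26}$$

Here $\chi(A_0)T_0H$ denotes the $L_2$ function whose Fourier transform is the symbol of $\chi(A_0)T_0$ divided by $i\xi$.

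We approximate the indicator function of $[0,1]$ from above and below by such functions $\chi$ and take norms in (26). This gives

$$\frac{\|F_{h^{2c}}\,y\|^2}{h^\alpha}\to\frac{J^2\sigma_0^2}\pi\int_{\sigma_0^{1/c}}^\infty\xi^{-2a-2}d\xi=\kappa,$$

which is (S). Now (15) reads $t=\sigma_0^2\,\Gamma_\nu^{-2/\nu}\ell^{2c}$.

Let $x=x^\dagger-\bar x_\delta$, so that $Tx=\Lambda_\nu(A/t)y$. We take $h=\ell$ and $\chi(\lambda)=\lambda^{-\gamma/2}\Lambda_\nu(\Gamma_\nu^{2/\nu}\lambda/\sigma_0^2)$ in (26), and $\chi(\lambda)=\lambda^{-\gamma/2}$ in (24). For every $f\in\mathcal T$, subtraction gives

$$A^{-\gamma/2}T\big(\ell^{-1/2}x-JD_\ell f\big)=J\,D_\ell\,A_0^{-\gamma/2}T_0(E_s-f)+o(1).$$

The multiplier $A_0^{-\gamma/2}T_0$ is bounded. By (3),

$$\limsup_{\delta\to0}\|\ell^{-1/2}x-JD_\ell E_s\|\le C\|E_s-f\| .$$

As $\mathcal T$ is dense, the left-hand side is zero. Theorem 1 now yields (23). □

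**Theorem 4** *For $a>0$ and $-a/2\le s\le0$, the profiles (22) have the following properties.*

(i) *$\|P_s-H\|^2_{L_2(\mathbb R)}=K(\gamma,m)/(\pi\alpha)$. This decreases strictly as $s$ decreases.*

(ii) *If $a+s>1/2$, then*

$$\max_v|P_s'(v)|=P_s'(0)=\frac{\Gamma(\nu+1)^{1+2/\alpha}\,\Gamma(1-\nu/\alpha)}{\pi\,\Gamma(\nu+1+\nu/\alpha)}. \tag{27}$$

*This increases strictly as $s$ decreases. If $a+s\le1/2$, then $P_s$ is not Lipschitz continuous.*

(iii) *There is $v>0$ with $P_s(v)>1$. Thus a Gibbs overshoot occurs for every $s$.*

PROOF. We use the substitution $\lambda=\Gamma_\nu^{2/\nu}\xi^{-2c}$, that is, $\xi=\Gamma_\nu^{2/\alpha}\lambda^{-\beta}$ with $\beta=1/(2c)=\nu/\alpha=\nu-\gamma$.

(i) By Plancherel's theorem,

$$\|E_s\|^2=\frac1\pi\int_0^\infty\varphi_s^2\,\frac{d\xi}{\xi^2}=\frac{\Gamma_\nu^{-2/\alpha}}\pi\int_0^\infty\Lambda_\nu^2\,d(\lambda^{\nu-\gamma}).$$

Now apply (19), where $1-1/m=1/\alpha$, and Lemma 4.

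(ii) The function $1-\varphi_s$ is nonnegative and asymptotic to a positive multiple of $\xi^{-2c}$. For $c>1/2$ we may differentiate (22), and the maximum is attained at $v=0$. Integration by parts gives

$$P_s'(0)=\frac1\pi\int_0^\infty(1-\varphi_s)\,d\xi=\frac{\Gamma_\nu^{2/\alpha}}{\pi(\nu+1)}\int_0^\infty\Lambda_{\nu+1}\,\lambda^{-\beta}d\lambda ,$$

and (27) follows from (10).

With $\vartheta=1/\alpha$, the logarithmic derivative of (27) with respect to $\nu$ is

$$(1+2\vartheta)\Psi(\nu)-\vartheta\,\Psi(-\vartheta\nu)-(1+\vartheta)\Psi\big((1+\vartheta)\nu\big).$$

The mean of $-\vartheta\nu$ and $(1+\vartheta)\nu$ with weights $\vartheta$ and $1+\vartheta$ is exactly $\nu$. Since $\Psi$ is strictly concave on $(-1,\infty)$, the derivative is positive. Finally, $\nu$ increases as $s$ decreases.

For $c\le1/2$, convolve $P_s$ with a Gaussian density of variance $\epsilon^2$. The slope of the result at zero is $\pi^{-1}\int_0^\infty(1-\varphi_s)e^{-\epsilon^2\xi^2/2}d\xi$, which is unbounded as $\epsilon\to0$.

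(iii) With $R=\epsilon^{-2c}$, Parseval's identity gives

$$I(\epsilon):=\int_0^\infty E_s(v)\,v\,e^{-\epsilon^2v^2}dv=\frac C{\epsilon^3}\int_0^\infty\varphi_s(\xi)\,e^{-\xi^2/(4\epsilon^2)}d\xi=\frac{C'}{\epsilon^2}\int_0^\infty\Lambda_\nu(\lambda)\,Y\Big(\frac\lambda R\Big)\frac{d\lambda}R .$$

Here $Y(\lambda)=\lambda^{-\beta-1}\exp(-C''\lambda^{-2\beta})$. This function vanishes to infinite order at zero, and $Y^{(j)}(\lambda)=O(\lambda^{-\beta-1-j})$ at infinity.

We insert (8) and integrate by parts. This replaces $Y$ by $R^{-1}\big((\nu+1)Y'-(\lambda Y)''\big)$, without boundary terms. Repeating the step shows that the last integral is $O(R^{-j})$ for every $j$. Hence $I(\epsilon)\to0$.

If $E_s\ge0$ on $(0,\infty)$, monotone convergence would give $\int_0^\infty vE_s\,dv=0$. This contradicts $E_s(0+)=1/2$. □

## 4 Examples and comparison with numerical tests

We return to the first two examples of [3]. In both, $a=2$, $u=1/2$ and $m=5/4$. We take $e_\delta$ uniformly distributed on the unit sphere of the piecewise constant functions on a uniform grid of mesh size $o(\delta^{2/5})$. In both examples $\operatorname{rank}(I-F_\lambda)=O(\lambda^{-d/(2c)})$, where $d$ is the space dimension. By Remark 1, (N) holds with $\eta=1$, and all limits involving the noise are in probability.

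Formulas (18), (21) and (27) give

$$M_0\approx4.342,\qquad M_{-1}\approx3.470+\frac{0.558}{\tau^2-1},\qquad P_0'(0)\approx0.349,\qquad P_{-1}'(0)\approx0.505 .$$

Thus $\tau_0\approx1.28$, and the quotient of the slopes is about $1.45$.

**Example 1 (An elliptic source problem)**

On the unit square let $L^2=-\Delta$ with Dirichlet conditions, and let $T=(I+L^2)^{-1}$. The solution is $x^\dagger(z_1,z_2)=w(z_1)w(z_2)$, where

$$w(z)=\operatorname{sign}(z-\tfrac12)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin2\pi j(z-\frac12)}j .$$

Its nonzero squared coefficients are $p_jp_k$, with $j,k$ odd and $p_j=8/(\pi j)^2$. They belong to $l_{jk}=2\pi\sqrt{j^2+k^2}$.

We have $\sum p_j=1$ and $\sum_{2\pi j\ge R}p_j\sim8/(\pi R)$. The pairs with $\min(j,k)\ge\epsilon R$ contribute $O(R^{-2})$. Hence Theorem 2 applies with $C_0=16/\pi$. For all $s\in[-1,0]$,

$$\|x_{k_*}^\delta-x^\dagger\|^2\sim\frac{16}{5\pi}\,M_s\,\ell,\qquad\ell=\Big(\frac{5\pi\delta_*^2}{16}\Big)^{1/5}. \tag{28}$$

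The profile (22) also describes this two-dimensional problem. For every $V>0$,

$$x_{k_*}^\delta(\tfrac12+\ell v,z_2)\to w(z_2)\big(2P_s(v)-1\big)\quad\text{in }L_2\big((-V,V)\times(0,1)\big). \tag{29}$$

To prove this, note that $t=\Gamma_\nu^{-2/\nu}\ell^{2c}$. We first show that

$$\frac1\ell\sum_{j,k}p_jp_k\Big|\Lambda_\nu(\lambda_{jk}/t)-\varphi_s(2\pi j\ell)-\varphi_s(2\pi k\ell)\Big|^2\to0 .$$

By symmetry we may assume $k\le j$. Each of the three terms is then $O(\min(1,j\ell))$ by (9), so the sum over $j$ is $O(p_k\ell)$. For fixed $k$ it is $o(\ell)$: the difference tends to zero uniformly for $\epsilon\le j\ell\le1/\epsilon$, and the other $j$ contribute $O(\epsilon\ell)$. Dominated convergence in $k$ proves the claim.

Let $w_\ell$ be obtained from $w$ by multiplying its $j$th term by $\varphi_s(2\pi j\ell)$. We have shown that

$$\bar x_\delta=(w-w_\ell)(z_1)\,w(z_2)-w(z_1)\,w_\ell(z_2)+o(\ell^{1/2}).$$

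On the strip $|z_1-\frac12|<V\ell$, the second product has norm $O(\ell)$. Furthermore, $(w-w_\ell)(\frac12+\ell v)$ is a Riemann sum for $2P_s(v)-1$, and it converges locally uniformly. For $s=-1$ we have $\|Ge_\delta-e_\delta\|\to0$, and the expected squared norm of $e_\delta$ on the strip is $2V\ell$. So $\tilde x_\delta$ is $o(\ell^{1/2})$ on the strip, and (29) follows from Theorem 1.

For $\tau<\tau_0$, the choice $s=-1$ therefore gives both a larger error and steeper edges, which is the combination reported in [3]. The excess error comes entirely from the noise term $\tilde x_\delta$.

**Example 2 (A degenerate Fredholm equation)**

On $\Omega=(0,1)$ let $L^2=-d^2/dz^2$ with Dirichlet conditions, and let

$$T=z^{1/2}L^{-2},\qquad x^\dagger(z)=2z-\operatorname{sign}(2z-1)-1 .$$

Here $T^*T$ and $L$ do not commute. Assumption 1 is clear. We verify Assumption 3 for the two values $s=0$ and $s=-1$ used in [3], with $z_0=1/2$, $J=-2$ and $\sigma_0^2=1/2$.

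Every $f\in\mathcal T$ has the form $f=-f_2''$ with $f_2\in C_c^\infty(\mathbb R)$. Then $TD_hf=h^2z^{1/2}D_hf_2$ for small $h$, which gives (L1). On $C_c^\infty(\Omega)$, the inverse of $A=z^{1/2}L^{-2c}z^{1/2}$ is the differential operator $z^{-1/2}(-d^2/dz^2)^cz^{-1/2}$. This gives (L2), and (L3) for every positive integer $q$.

In (L4), the function $x_1=x^\dagger-x_J$ is smooth. It equals $2z$ near $0$ and $2z-2$ near $1$.

- For $s=0$ we have $Tx_1=A(-z^{-1/2}x_1'')$. Hence $\|F_\lambda Tx_1\|^2=O(\lambda^2)=o(\lambda^{5/4})$.
- For $s=-1$ we have $Tx_1=A(z^{-1/2}x_1)$. Let $\chi$ be a smooth cutoff that equals one near zero, and put $v_\epsilon=(1-\chi(z/\epsilon))x_1/z\in H_0^1(\Omega)$. Then $z^{-1/2}x_1=\chi(z/\epsilon)z^{-1/2}x_1+BLv_\epsilon$. It follows that $\|F_\lambda(z^{-1/2}x_1)\|\le C(\epsilon+\lambda^{1/2}\epsilon^{-1/2})$. With $\epsilon=\lambda^{1/3}$ we get $\|F_\lambda Tx_1\|^2=O(\lambda^{8/3})=o(\lambda^{5/2})$.

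Thus Theorem 3 applies.

For $s=-1$, the operator $G$ is multiplication by $z^{1/2}$, and $\|Ge_\delta\|^2\to1/2=\sigma_0^2$. The inner product of $Ge_\delta$ with any deterministic unit vector has second moment at most $1/N_\delta$. The profile term and the noise term in (23) are therefore asymptotically orthogonal. With Theorem 4 (i) we obtain, for $s\in\{0,-1\}$,

$$\|x_{k_*}^\delta-x^\dagger\|^2\sim\frac4{5\pi}\,M_s\,\ell,\qquad\ell=\Big(\frac{5\pi\delta_*^2}2\Big)^{1/5}. \tag{30}$$

**Comparison with the reported errors.** Table 1 sets (28) and (30) beside the errors in Tables 1 and 2 of [3]. That paper reports neither $\tau$ nor the grid size. We read its errors as relative errors and chose one round value of $\tau$ for each example to fit them. The table is thus an illustration with one fitted parameter per example, and we ran no new simulations. We used $\|x^\dagger\|=1$ and $\|y\|\approx0.01019$ in Example 1, and $\|x^\dagger\|^2=1/3$ and $\|y\|^2=1/15120$ in Example 2.

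| Example | $\delta/\lVert y\rVert$ | CGNE, reported | CGNE, formula | HSCGNE, reported | HSCGNE, formula |
|---|---|---|---|---|---|
| 1 ($\tau=1.1$) | 0.016 | 0.3418 | 0.314 | 0.4291 | 0.373 |
| | 0.008 | 0.2966 | 0.273 | 0.3887 | 0.325 |
| | 0.004 | 0.2439 | 0.238 | 0.2955 | 0.283 |
| | 0.002 | 0.2050 | 0.207 | 0.2579 | 0.246 |
| 2 ($\tau=1.5$) | 0.016 | 0.3892 | 0.382 | 0.3595 | 0.363 |
| | 0.008 | 0.3328 | 0.333 | 0.3135 | 0.316 |
| | 0.004 | 0.2842 | 0.290 | 0.2669 | 0.275 |
| | 0.002 | 0.2498 | 0.252 | 0.2388 | 0.240 |

Table 1: Errors reported in [3] and relative errors given by the asymptotic formulas.

In Example 2 all entries agree to about 3 percent. In Example 1 they agree to 5 percent at the two smallest noise levels. The two fitted values of $\tau$ lie on opposite sides of $\tau_0$, which would explain why preconditioning increased the error in one test and decreased it in the other.

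## References

[1] R. Boţ, G. Dong, P. Elbau, and O. Scherzer. Convergence rates of first- and higher-order dynamics for solving linear ill-posed problems. *Found. Comput. Math.*, 22:1567–1629, 2022.

[2] H. Brakhage. On ill-posed problems and the method of conjugate gradients. In H. W. Engl and C. W. Groetsch, editors, *Inverse and Ill-Posed Problems*, pages 165–175. Academic Press, Boston, 1987.

[3] H. Egger. Preconditioning CGNE-iterations for inverse problems. Research report, SFB F013, Linz, 2006.

[4] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005.

[5] B. Eichinger, M. Lukić, and H. Woracek. Necessary and sufficient conditions for universality limits. arXiv preprint, 2024.

[6] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[7] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow, 1995.

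[8] M. Hanke. Asymptotics of orthogonal polynomials and the numerical solution of ill-posed problems. *Numer. Algorithms*, 11, 1996.

[9] L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

[10] Y. Kasahara. Spectral theory of generalized second order differential operators and its applications to Markov processes. *Japan. J. Math.*, 1:67–84, 1975.

[11] D. S. Lubinsky. Universality limits at the hard edge of the spectrum for measures with compact support. *Int. Math. Res. Not.*, 2008.

[12] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16, 1986.

[13] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, 4th edition, 1975.

[14] M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992, 2022.

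[15] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 2nd edition, 1944.
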